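# WHICH RATES FOR PREDICTIVE DISTRIBUTIONS OF EXCHANGEABLE INDICATORS FORCE AN ABSOLUTELY CONTINUOUS PRIOR?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $(X_n)$ be exchangeable indicators with prior $\pi$ on $(0,1)$, and let $C_n=\sqrt n\,\{\overline X_n-E(X_{n+1}\mid X_1,\ldots,X_n)\}$. For sequences $\eta_n\downarrow0$ and $\epsilon_n$ satisfying some monotonicity and growth conditions, the bound $P(|C_n|>\eta_n)=O(\epsilon_n)$ forces $\pi$ to be absolutely continuous if and only if

$$\sum_n\frac1n\Big\{\eta_n^2+\frac{\epsilon_n}{\log\log(1/\eta_n)}\Big\}<\infty .$$

Moreover, for every prior on $(0,1)$, $-\frac1n\log|C_n|$ converges in probability to an explicit Kullback-Leibler distance. The rates in probability attained by priors on $(0,1)$ are exactly the subexponential ones, and each of them is attained by a singular continuous prior.

*Mathematics Subject Classification.* 60G09, 60G30, 62F15, 28A15.

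*Key words and phrases.* Absolute continuity – Exchangeability – Haldane measure – Predictive distribution – Series test – Singular prior.

## 1. Introduction and motivations

When the next event of an exchangeable sequence is to be predicted, the observed frequency is often used in place of the predictive probability. The resulting error is

$$D_n=\overline X_n-E(X_{n+1}\mid\mathcal G_n),$$

where $X_1,X_2,\ldots$ are the indicators of the events, $\overline X_n=\frac1n\sum_{i=1}^nX_i$ and $\mathcal G_n=\sigma(X_1,\ldots,X_n)$. Put $C_n=\sqrt n\,D_n$ and $V=\limsup_n\overline X_n$. The law $\pi$ of $V$ is the *prior*, and $\lambda$ denotes Lebesgue measure. Throughout, **priors are concentrated on $(0,1)$**.

Berti, Crimaldi, Pratelli and Rigo [2], [3] proved that $C_n\overset P\to0$ if $\pi\ll\lambda$, and that $nD_n$ converges a.s. if the density is almost Lipschitz. See [4] for later work. They also conjectured that $C_n$ has a non null stable limit when $\pi$ is singular continuous.

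This paper goes in the opposite direction. Suppose the frequency is known to be accurate with high probability, say

$$P(|C_n|>\eta_n)=O(\epsilon_n).\tag{1}$$

*For which accuracies $\eta_n$ and failure probabilities $\epsilon_n$ does it follow that the prior has a density? How far can one of the two make up for the other?*

Call a pair of positive nonincreasing sequences $(\eta_n,\epsilon_n)$ *regular* if $\eta_n\to0$, $\epsilon_n=O(\epsilon_{n^2})$ and, for large $n$, the sequence $n^{1/4}\eta_n$ is monotone and $n^{\beta-1}\log(1/\eta_n)$ is nonincreasing for some $\beta\in(0,1)$. Theorems 2 and 4 show that, for a regular pair, (1) implies $\pi\ll\lambda$ if and only if

$$\sum_n\frac1n\Big\{\eta_n^2+\frac{\epsilon_n}{\log\log(1/\eta_n)}\Big\}<\infty.\tag{2}$$

(All such series start from a large index.) For instance, $\pi$ has a density whenever

$$P\Big(|D_n|>\frac1n\Big)=O\Big(\frac1{\log n\,(\log\log n)^b}\Big)\quad\text{for some }b>0,$$

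while for $b=0$ it can be singular continuous.

The double logarithm comes from analyticity. If $|C_n|\le e^{-L}$ on a fair share of the values of $\overline X_n$ near a point, then the law of $\overline X_n$ is nearly flat over about $\sqrt L$ standard deviations. Hence a single sample size controls about $\log L$ dyadic blocks of sample sizes.

The same fact settles the exponential scale. The frequency is the formal predictive probability for the Haldane measure $dx/\{x(1-x)\}$. Let $K$ be the set of points of $(0,1)$ having no neighborhood on which $\pi$ is a nonnegative multiple of this measure, and let $KL(v,x)=v\log\frac vx+(1-v)\log\frac{1-v}{1-x}$. Theorem 6 states that, for every prior,

$$-\frac1n\log|D_n|\ \overset P\longrightarrow\ \inf_{x\in K}KL(V,x).\tag{3}$$

We close this section with some remarks on related work.

(i) The term $\eta_n^2$ in (2) is classical in nature. It reflects the criterion of Kabanov, Liptser and Shiryaev [7], and it parallels Carleson's square Dini condition for symmetric measures [5], whose sharpness is studied in [1], [8]. Together with moment bounds, [7] gives $\pi\ll\lambda$ if $\epsilon_n\to0$ and $\sum_n\{\eta_n^2+\epsilon_n\log(1/\epsilon_n)\}/n<\infty$. As far as we know, the second term of (2), its sharpness and (3) are new.

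(ii) For every subexponential $a_n$, some singular continuous prior has $a_nD_n\overset P\to0$, and no prior on $(0,1)$ does better (Corollary 7). In particular, the conjecture of [2], [3] fails.

(iii) Sandroni and Shmaya [9] note that the exact predictions along one realization determine the prior. Here the predictions are only known approximately, and only with high probability.

(iv) The martingale $nD_n$ and the comparison with Polya sequences come from [2]. The last step in the proof of (3) adapts a subharmonicity argument used for microlocal versions of Holmgren's theorem; see [11].

## 2. Binomial mixtures and interpolation

Let $S_n=n\overline X_n$ and $B_k(x)=\binom nkx^k(1-x)^{n-k}$. Hoeffding's inequalities [6], with and without replacement, give

$$\sum_{k:\,|k/n-x|\ge r}B_k(x)\le2e^{-2nr^2},\qquad P\big(|\overline X_m-\overline X_n|\ge r\mid S_n\big)\le2e^{-2mr^2}\quad(m\le n).\tag{4}$$

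Since $C_n=E\{\sqrt n(\overline X_n-V)\mid\mathcal G_n\}$, Jensen's inequality and (4) yield $E\exp(C_n^2)\le3$. If $0<\eta<1$ and $x>4\log(1/\eta)$, then $x\le e^{x/2}\le\eta^2e^x$. Therefore,

$$EC_n^2\le4\eta^2+4\log(1/\eta)\,P(|C_n|>\eta).\tag{5}$$

Note also that $\sqrt n\,C_n=S_n-nE(V\mid\mathcal G_n)$ is a martingale.

The criterion of [7] (see also [10], Section VII.6) reads as follows. Let $P,P_0$ be laws on $\{0,1\}^\infty$ with predictive probabilities $q_n,q_n^0\in(0,1)$. Then $P\ll P_0$ if and only if the squared Hellinger distances between Bernoulli$(q_n)$ and Bernoulli$(q_n^0)$ are summable $P$-a.s. For the uniform prior, $q_n^0=(S_n+1)/(n+2)$ is within $1/n$ of $\overline X_n$. Since $0<V<1$, it follows that

$$\sum_nC_n^2/n<\infty\ \text{ a.s.}\quad\Longrightarrow\quad\pi\ll\lambda.\tag{6}$$

For fixed $n$, let $p_k=P(S_n=k)$, let $c_k$ be the value of $C_n$ on $\{S_n=k\}$, and define

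$$u_k=\frac{k(n-k)}n\,p_k,\qquad\sigma(dx)=x(1-x)\,\pi(dx).$$

As $x(1-x)B_k'(x)=(k-nx)B_k(x)$,

$$p_kc_k=\sqrt n\int\Big(\frac kn-x\Big)B_k(x)\,\pi(dx)=\frac1{\sqrt n}\int B_k'\,d\sigma.\tag{7}$$

Integrating the identity $(k+1)(1-x)B_{k+1}(x)=(n-k)xB_k(x)$ gives $\sqrt n\,(u_k-u_{k+1})=(n-k)p_kc_k+(k+1)p_{k+1}c_{k+1}$. Hence,

$$|u_{k+1}-u_k|\le\sqrt n\,\big(p_k|c_k|+p_{k+1}|c_{k+1}|\big).\tag{8}$$

Finally, we record a standard consequence of Hermite's remainder formula.

**Lemma 1.** *Let $\ell,d>0$ and $R\ge1$, and let $F$ be holomorphic near $\{|z|\le4R\ell\}$. If $w_1<\ldots<w_m$ are points of $[-\ell,\ell]$ at mutual distance at least $d$, then*

$$|F(z)|\le e^{6\ell/d}\max_i|F(w_i)|+2R^{-m}\max_{|\zeta|=4R\ell}|F(\zeta)|\qquad\text{for }|z|\le2\ell.$$

*Proof.* At $z$, the moduli of the Lagrange basis polynomials add up to at most

$$\sum_{i=1}^m\frac{(3\ell/d)^{m-1}}{(i-1)!\,(m-i)!}=\frac{(6\ell/d)^{m-1}}{(m-1)!}\le e^{6\ell/d}.$$

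The interpolation error is the average over $|\zeta|=4R\ell$ of $F(\zeta)\frac{\zeta}{\zeta-z}\prod_i\frac{z-w_i}{\zeta-w_i}$. Here $|\frac\zeta{\zeta-z}|\le2$ and $|\frac{z-w_i}{\zeta-w_i}|\le\frac3{4R-1}\le\frac1R$. □

## 3. Main results

We start with the sufficiency of (2). This part needs no regularity of the failure probabilities.

**Theorem 2.** *Let $\eta_n\downarrow0$ and $L_n=\log(1/\eta_n)$, and suppose $L_n/n$ is eventually nonincreasing and tends to $0$. Then $\pi\ll\lambda$ provided*

$$\sum_n\frac1n\Big\{\eta_n^2+\frac{P(|C_n|>\eta_n)}{\log L_n}\Big\}<\infty.$$

The proof rests on a lemma about a single sample size. Fix $0<\theta<1/2$ and $0<\alpha<1$. Given $n$ and $0<L\le n$, let $\tau=\min(L,\log n)$ and $s=\lceil\sqrt n\,\rceil$. Call an integer $k_0$ *typical* if

- (a) $\theta n\le k_0\le(1-\theta)n$;
- (b) $p_{k_0+is}\le i^2e^{2\tau}p_{k_0}$ for each integer $i\ne0$;
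- (c) $P(|C_n|\le e^{-L}\mid S_n\in J)\ge\alpha$ for each interval $J\subset\{0,\ldots,n\}$ containing $k_0$.

On summing over $i$ and $k_0$, one finds

$$P\big(S_n\text{ violates (b)}\big)\le\sum_{i\ne0}i^{-2}e^{-2\tau}\le4e^{-2\tau}.\tag{9}$$

The integers violating (c) are covered by intervals on which the inequality in (c) fails. In a minimal subcover, no point belongs to three intervals. Thus,

$$\begin{aligned}&P\big(S_n\text{ violates (c)}\big)\le\frac2{1-\alpha}P(|C_n|>e^{-L}),\\&P\big(S_n\text{ violates (c)},\ |C_n|\le e^{-L}\big)\le2\alpha.\end{aligned}\tag{10}$$

**Lemma 3.** *There are $\delta>0$ and $L^*$, depending on $\theta$ and $\alpha$ only, with the following property. If $L^*\le L\le n$, $k_0$ is typical and $|k-k_0|\le\delta\sqrt{nL}$, then*

$$\frac12\le\frac{p_k}{p_{k_0}}\le2,\qquad|c_k|\le e^{-\tau/2},\qquad\Big|\frac{u_k}{u_{k_0}}-1\Big|\le e^{-\tau/4}.\tag{11}$$

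*Proof.* We write $A$ for constants depending on $\theta$ only. Taking $L^*$ large makes both $n$ and $\tau$ large. Let $t=k_0/n$ and $y(x)=\log\frac{x(1-t)}{t(1-x)}$, and define

$$M(w)=\frac1{p_{k_0}}\int e^{wy}B_{k_0}\,d\pi,\qquad F(w)=\frac{\sqrt n}{p_{k_0}}\int\Big(t+\frac wn-x\Big)e^{wy(x)}B_{k_0}(x)\,\pi(dx).$$

Both functions are holomorphic for $|w|<\theta n$. If $w$ is an integer with $|w|\le\theta n/2$ and $k=k_0+w$, then

$$\frac{p_k}{p_{k_0}}=\gamma_wM(w),\qquad\frac{p_kc_k}{p_{k_0}}=\gamma_wF(w),\qquad\gamma_w:=\frac{B_k(t)}{B_{k_0}(t)}\in[e^{-Aw^2/n},1].\tag{12}$$

For the bounds on $\gamma_w$, note that $\gamma_{i+1}/\gamma_i=(1-\frac i{n-k_0})/(1+\frac{i+1}{k_0})$ for $i\ge0$, and argue symmetrically for negative indices.

By (b) and (12), $M(\pm is)\le\exp(2\tau+Ai^2)$ for integers $1\le i\le\theta n/(2s)$. This has two consequences.

First, $\log M$ is convex on the real axis and vanishes at $0$, so that $|\log M(w)|\le(2\tau+A)|w|/s$ on $[-s,s]$. As $\tau\le\log n$, one obtains $p_k/p_{k_0}\in[1/2,2]$ for $|k-k_0|\le n^{1/4}$.

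Second, $\sqrt n\,|x-t|\le\sqrt n\,|y(x)|\le e^{s|y(x)|}$. With $i=\lceil|w|/s\rceil+1$, this gives

$$|F(w)|\le\Big(1+\frac{|w|}{\sqrt n}\Big)\{M(is)+M(-is)\}\le\exp\Big(2\tau+A+\frac{A|w|^2}n\Big)\tag{13}$$

for all complex $w$ with $|w|\le\theta n/4$.

Now fix $A\ge1$ for which (12) and (13) hold. Let $R=e^{400/\alpha}$, and take $\delta$ such that $16AR^2\delta\le1/20$ and $16R\delta\le\theta$. By induction on $\ell=2^in^{1/4}$, it suffices to prove the following claim.

*If $n^{1/4}\le\ell\le\delta\sqrt{nL}$ and $p_k/p_{k_0}\in[1/2,2]$ for $|k-k_0|\le\ell$, then (11) holds for $|k-k_0|\le2\ell$.*

Let $\mu=\min(\ell,L)$. Then $\mu\ge\tau$, $\ell\le\delta n$ and $\ell^2/n\le\delta\mu$. By (c), at least $\alpha\ell/4$ integers $w\in[-\ell,\ell]$ satisfy $|c_{k_0+w}|\le e^{-L}$. At these points, (12) yields $|F(w)|\le2e^{-19\mu/20}$. Starting from the first, keep every $d$-th of them, where $d=\lceil24\ell/\mu\rceil\le25\ell/\mu$. This leaves $m\ge\alpha\mu/100$ points. By Lemma 1 and (13),

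$$|F(w)|\le2e^{\mu/4-19\mu/20}+2e^{-4\mu}e^{2\mu+A+\mu/20}\le\tfrac12e^{-\mu/2}\qquad\text{for }|w|\le2\ell.$$

Since $u_{k_0}\ge\theta np_{k_0}/2$, it follows from (8) and (12) that

$$\Big|\frac{u_k}{u_{k_0}}-1\Big|\le\frac{4\ell}{\theta\sqrt n}\,e^{-\mu/2}\le\frac4\theta\sqrt\mu\,e^{-\mu/2}\le e^{-\tau/4}\qquad\text{for }|k-k_0|\le2\ell.$$

As $2\ell\le\theta n/100$, this implies $p_k/p_{k_0}\in[1/2,2]$. In turn, $|c_k|\le2|F(k-k_0)|\le e^{-\tau/2}$. □

*Proof of Theorem 2.* Write $e_n=P(|C_n|>\eta_n)$. Take $N_1$ large and let $N_{j+1}=N_j\lfloor L_{N_j}^{1/4}\rfloor$. Since $L_n/n$ is nonincreasing, $L_{N_{j+1}}\le L_{N_j}^{5/4}$, and hence

$$\sum_{N_j\le n<N_{j+1}}\frac1{n\log L_n}\ge\frac1{10}.$$

Let $n_j$ minimize $\eta_n^2+e_n$ over $N_j\le n<N_{j+1}$. Then

$$\sum_j\big(\eta_{n_j}^2+e_{n_j}\big)<\infty\qquad\text{and}\qquad\frac{n_j}{n_{j-1}}\le\frac{N_{j+1}}{N_{j-1}}\le\sqrt{L_{n_j}}.\tag{14}$$

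Fix $\theta$ and let $\alpha=1/2$. Denote by $T_j$ the event that $S_{n_j}$ is typical, for $n=n_j$ and $L=L_{n_j}$. Here $e^{-2\tau}\le\eta_{n_j}^2+n_j^{-2}$. By (9), (10), (14) and the Borel-Cantelli lemma, $T_j$ occurs for all large $j$, a.s. on $\{\theta<V<1-\theta\}$. Since $\theta$ is arbitrary, in view of (6) it is enough to show that

$$\sum_j\ \sum_{n_{j-1}\le m<n_j}\frac1m\,E\big(C_m^2I_{T_j}\big)<\infty.\tag{15}$$

Let $j$ be large, $n=n_j$, $L=L_n$, $T=T_j$ and $n_{j-1}\le m<n$. Define

$$W=\lfloor\delta\sqrt{nL}/4\rfloor,\qquad H=\big\{|\overline X_n-\overline X_m|\ge2W/n\big\},\qquad\xi=\exp(-mW^2/n^2).$$

By (14), $\xi\le\exp(-\delta^2\sqrt L/25)\le L^{-2}/16$. We claim that

$$P(H\mid S_n)\le2\xi\qquad\text{and}\qquad P(H\cap T\mid S_m)\le4\xi.\tag{16}$$

The first bound follows from (4). For the second, fix $i$ and write $P(S_m=i,S_n=k)=p_k\,g(k)/\binom nm$, where $g(k)=\binom ki\binom{n-k}{m-i}$. Suppose $k$ is typical, $g(k)>0$ and $k/n\ge i/m+2W/n$. For $k-W\le l<k$,

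$$\frac{g(l+1)}{g(l)}=\frac{1-\frac{m-i}{n-l}}{1-\frac i{l+1}}\le\frac{1-\frac mn\big(1+\frac Wn\big)}{1-\frac mn}\le\exp(-mW/n^2).$$

Also, $p_k\le2p_{k-W}$ by Lemma 3. Thus,

$$P(S_m=i,\,S_n=k)\le2\xi\,P(S_m=i,\,S_n=k-W).$$

Summing over such $k$, and then interchanging zeros and ones, proves (16).

Next, on $T\setminus H$, each $k$ with $|k/n-\overline X_m|<2W/n$ is within $4W$ of the typical integer $S_n$. Lemma 3 gives $c_k^2\le e^{-\tau}\le1/L$ for all these $k$. Since $\sqrt n\,C_n$ is a martingale,

$$C_m^2\le\frac nm\,E(C_n^2\mid\mathcal G_m)\le L^{-1/2}+\sqrt L\,E(C_n^2I_H\mid\mathcal G_m)\qquad\text{a.s. on }T\setminus H.$$

We use this bound only where $|C_m|>\eta_m$. By (16) and (5),

$$\begin{aligned}E(C_m^2I_T)&\le\eta_m^2+L^{-1/2}e_m+2\xi\sqrt L\,EC_n^2+4\xi\,EC_m^2\\&\le2\eta_m^2+2L^{-1/2}e_m+L^{-1/2}(\eta_n^2+e_n).\end{aligned}$$

As $L^{-1/2}\le1/\log L_m$, the first two terms give a finite contribution to (15). So does the third, because of (14) and $\sum_{n_{j-1}\le m<n_j}1/m\le\sqrt L$. □

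We now turn to the converse.

**Theorem 4.** *If $(\eta_n,\epsilon_n)$ is regular and the series in (2) diverges, some singular continuous prior satisfies (1).*

The main point is the next construction. The prior is made singular a little at a time. Each change preserves many moments, so that it is almost invisible until a prescribed sample size.

**Lemma 5.** *Let $n_1<n_2<\ldots$ be integers. For $n\ge n_1$, let $1\le L_n\uparrow\infty$, with $L_n/n$ nonincreasing and*

$$n_{j+1}/L_{n_{j+1}}\ge n_jL_{n_j}^2\qquad\text{for all }j.\tag{17}$$

*Let $(w_j)$ be a bounded positive sequence such that $\sum_jw_j=\infty$ and $w_j=O(w_{j+1})$. Then there is a singular continuous prior for which*

$$P(|C_n|>e^{-L_n})=O\big(w_j+e^{-L_n}\big)\qquad\text{uniformly for }n_j\le n<n_{j+1}.$$

*Proof.* For $d\ge1$, define $\chi_d$ on $[-1,1]$ by $\chi_d(x)=\operatorname{sign}\sin\{(d+1)\arccos x\}$. It takes the values $\pm1$ on $d+1$ consecutive intervals, and it is orthogonal to all polynomials of degree less than $d$. This classical fact follows on putting $x=\cos\phi$, since all frequencies of $\operatorname{sign}\sin(d+1)\phi$ are multiples of $d+1$.

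We define probability densities $f_j$, each constant on the cells of a finite partition of $[1/4,3/4]$ into intervals. Let $f_0=2I_{[1/4,3/4]}$, with a single cell. Given $f_{j-1}$, choose a closed interval $J_j\subset[1/4,3/4]$ as follows. It starts where $J_{j-1}$ ends, or at $1/4$ if $j=1$ or $J_{j-1}$ ends at $3/4$. It is as long as possible subject to $\int_{J_j}f_{j-1}\,d\lambda\le w_j$.

Cut the cells at the endpoints of $J_j$, and divide each cell $Q\subset J_j$ into $\lceil\lambda(Q)\sqrt{n_j}\,\rceil$ equal pieces. On each piece, multiply $f_{j-1}$ by an affine copy of $1+\chi_{d_j}$, where $d_j=\lceil3L_{n_j}\rceil$, and split the piece into the corresponding $d_j+1$ cells. Outside $J_j$, let $f_j=f_{j-1}$.

Each piece keeps its mass, so the distribution functions of $f_j$ and $f_{j-1}$ differ by at most $2^jn_j^{-1/2}$. These bounds are summable, as $n_{j+1}/n_j\to\infty$. Hence $f_j\,d\lambda$ converges weakly to a nonatomic probability $\nu$. Since $\sum_jw_j=\infty$, the $J_j$ sweep $[1/4,3/4]$ infinitely many times. The closed supports of the $f_j$ decrease, and each sweep halves their length. Thus $\nu$ is singular.

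Let $\pi(dx)$ be proportional to $\nu(dx)/\{x(1-x)\}$. Then $\pi\le2\nu$, and $\sigma=c\,\nu$ for some $c\le1$.

Denote by $h_j$ the sum of the values of $f_j$ over its cells. By construction,

$$h_j\le2(d_j+1)\big(3h_{j-1}+w_j\sqrt{n_j}\big).$$

By (17), $L_{n_{j-1}}w_{j-1}\sqrt{n_{j-1}}=o(w_j\sqrt{n_j})$. Induction then yields

$$h_j=O\big(L_{n_j}w_j\sqrt{n_j}\big).\tag{18}$$

Now let $n_j\le n<n_{j+1}$, with $j$ large. We first show that the stages $i>j$ are negligible. Let $\mathbf B(z)=(B_0(z),\ldots,B_n(z))$, and let $\|\cdot\|$ be the $\ell^1$ norm. If $z\in\mathbb C$ is within $2n^{-1/2}$ of $[1/4,3/4]$, then

$$\|\mathbf B(z)\|=(|z|+|1-z|)^n\le\{1+8(\operatorname{Im}z)^2\}^n\le e^{32}.$$

By Cauchy's estimates, on each piece of stage $i>j$, both $\mathbf B$ and $n^{-1/2}\mathbf B'$ differ from their Taylor polynomials of degree $d_i-1$ at the midpoint by

$$O\Big(\big(\tfrac12\sqrt{n/n_i}\,\big)^{d_i}\Big)=O\Big(e^{-2L_n}\sqrt{n/n_i}\Big).$$

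On that piece, $f_i-f_{i-1}$ is orthogonal to these polynomials. Also, $\int|f_i-f_{i-1}|\,d\lambda\le1$. Summing over $i>j$ gives

$$\Big\|\int\mathbf B\,(d\nu-f_j\,d\lambda)\Big\|+\frac1{\sqrt n}\Big\|\int\mathbf B'\,(d\nu-f_j\,d\lambda)\Big\|=O(e^{-2L_n}).\tag{19}$$

Let $Z$ be the set of endpoints of the cells of $f_j$, and put

$$r=\sqrt{2L_n/n},\qquad\Gamma=\{k:\operatorname{dist}(k/n,Z)\le r\}.$$

Each point of $Z$ lies in $J_j$ or is an endpoint of a cell of $f_{j-1}$. So the $2r$-neighborhood of $Z$ has $f_j$-mass at most $w_j+8rh_{j-1}$. This is $O(w_j)$, by (17), (18) and $L_n/n\le L_{n_j}/n_j$. From (4) and (19),

$$P(S_n\in\Gamma)=O\big(w_j+e^{-2L_n}\big).$$

Finally, $\int B_k'f_j\,d\lambda=-\sum_{x\in Z}\{f_j(x+)-f_j(x-)\}B_k(x)$. The absolute values of the jumps add up to at most $2h_j=O(L_n\sqrt n)$. By (7), (19) and (4),

$$E\big(|C_n|I_{\{S_n\notin\Gamma\}}\big)\le4h_jn^{-1/2}e^{-4L_n}+O(e^{-2L_n})=O(e^{-2L_n}).$$

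Markov's inequality completes the proof. □

*Proof of Theorem 4.* Suppose first that $\sum_n\eta_n^2/n<\infty$, so that $\eta_n^2=O(1/\log n)$. Since $\epsilon_n$ is nonincreasing and $\epsilon_n=O(\epsilon_{n^2})$, there is $b\ge1$ such that $\epsilon_n\ge(\log n)^{-b}$ for large $n$. Put $L_n=2b\log(1/\eta_n)$. For large $n$, one has $e^{-L_n}\le\eta_n$ and $e^{-L_n}=O(\epsilon_n)$. Take $n_1$ large and define

$$n_{j+1}=\lceil n_jL_{n_j}^{3/\beta}\rceil,\qquad w_j=\epsilon_{n_j}.$$

Condition (17) holds because $n^{\beta-1}L_n$ is nonincreasing. As $n_{j+1}$ is bounded by a fixed power of $n_j$, one obtains $w_j=O(w_{j+1})$. Consequently, $w_j=O(\epsilon_n)$ for $n_j\le n<n_{j+1}$. Further,

$$\sum_{n_j\le n<n_{j+1}}\frac{\epsilon_n}{n\log\log(1/\eta_n)}\le w_j\,\frac{1+\log(n_{j+1}/n_j)}{\log\log(1/\eta_{n_j})}=O(w_j).$$

Hence $\sum_jw_j=\infty$, and Lemma 5 provides the required prior.

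Suppose now that $\sum_n\eta_n^2/n=\infty$. Then $n^{1/4}\eta_n$ is eventually nondecreasing, and a Riesz product suffices. Let $\alpha_j=\eta_{16^j}/100$ for large $j$, and $\alpha_j=0$ otherwise. Since $\sum_j\alpha_j^2=\infty$, the periodic measure

$$\mu(dy)=\prod_j(1+\alpha_j\cos4^jy)\,dy$$

is singular continuous ([12], Section V.7). Write $x=e^y/(1+e^y)$, and let $\pi$ be the law of $x$ under the probability proportional to $x(1-x)\,\mu(dy)$.

Fix a large $n$ and $0\le k\le n$. The function $g(y)=x^{k+1}(1-x)^{n-k+1}$ satisfies $g'=\zeta g$, where $\zeta=k+1-(n+2)x$ and $|\zeta'|\le n$. Therefore,

$$k+1-(n+2)E(V\mid S_n=k)=\int g'\,d\mu\Big/\int g\,d\mu.$$

Let $16^J\le n<16^{J+1}$, and write $\mu=R\,\mu_J$, where $R$ is the product of the factors with $j\le J$. Then

$$|R'/R|\le2\sum_{j\le J}\alpha_j4^j\le0.04\,\eta_n\sqrt n.$$

In the expansion of $\mu_J$, the terms with largest index $j$ have frequencies at least $\frac23\,4^j$, and their coefficients add up to at most $\alpha_j2^{j-J-1}$. So $\mu_J-dy$ is the distributional derivative of a function bounded by $0.03\,\eta_n/\sqrt n$.

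Put $Y=\int gR\,dy$, and denote by $\langle\cdot\rangle$ the mean under the density $gR/Y$. Integration by parts gives

$$\langle\zeta\rangle=-\langle R'/R\rangle,\qquad\langle\zeta^2\rangle=-\langle\zeta'\rangle-\langle\zeta R'/R\rangle\le n+\sqrt{n\langle\zeta^2\rangle}.$$

Thus $\langle\zeta^2\rangle\le4n$, whence $\int|(gR)'|\,dy\le3\sqrt n\,Y$ and $\int|(g'R)'|\,dy\le7nY$. A further integration by parts yields

$$\int g\,d\mu\ge Y/2,\qquad\Big|\int g'\,d\mu\Big|\le(0.04+0.21)\,\eta_n\sqrt n\,Y.$$

It follows that $|C_n|\le\eta_n/2+n^{-1/2}\le\eta_n$ for all large $n$, and (1) holds. □

Our last theorem concerns exponential accuracy. Note that $K$ is relatively closed in $(0,1)$, and that $\sigma=h\lambda$ on each component $(a,b)$ of $(0,1)\setminus K$, for a constant $h\ge0$. If $h>0$, finiteness of $\pi$ implies $0<a<b<1$, so that $a,b\in K$. In particular, $K\neq\emptyset$. Define

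$$\rho(v)=\inf_{x\in K}KL(v,x).$$

**Theorem 6.** *For every prior on $(0,1)$, $-\frac1n\log|D_n|\overset P\to\rho(V)$, where $\log0=-\infty$.*

*Proof.* We shall use the following remark twice.

($*$) *Let $J\subset(0,1)$ be an open interval. If, along a subsequence, $u_k=h_n(1+o(1))+o(1)$ uniformly for $k/n\in J$, with constants $h_n\ge0$, then $J\cap K=\emptyset$.*

Indeed, for continuous $\varphi$ with compact support in $J$,

$$\frac1n\sum_k\varphi(k/n)\,u_k=E\big\{\varphi(\overline X_n)\overline X_n(1-\overline X_n)\big\}\to\int\varphi\,d\sigma.$$

Hence $h_n$ has a finite limit $h$ along the subsequence, and $\sigma=h\lambda$ on $J$.

Consider first the event $\{V\in K\}$, where $\rho(V)=0$. Since $|D_n|\le1$, it suffices to show that $P(V\in K,\,|C_n|\le e^{-cn})\to0$ for each $0<c<1$. Otherwise, there are $\theta,\alpha>0$ such that, with $K_0=K\cap[2\theta,1-2\theta]$,

$$P\big(V\in K_0,\ |C_n|\le e^{-cn}\big)\ge3\alpha\qquad\text{along a subsequence.}$$

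Take $L=cn$. By (4), (9) and (10), for large $n$ in the subsequence there is a typical $k_n$ with $\operatorname{dist}(k_n/n,K_0)\le n^{-1/3}$. We may assume $k_n/n\to v\in K_0$. By Lemma 3, $u_k/u_{k_n}\to1$ uniformly for $|k-k_n|\le\delta\sqrt c\,n$. Then ($*$) gives $v\notin K$, a contradiction.

Next, let $(a,b)$ be a component of $(0,1)\setminus K$ on which $\sigma=h\lambda$ with $h>0$. Let $v_0\in(a,b)$ solve $KL(v_0,a)=KL(v_0,b)$. There are countably many components and $\pi\{v_0\}=0$. By symmetry, it is therefore enough to deal with the event $\{v_0<V<b\}$, where $\rho(V)=KL(V,b)$.

The finite signed measure $\nu=\sigma-h\lambda$ on $(0,1)$ vanishes on $(a,b)$. Define

$$G_n(z)=\int\frac{z-x}{x(1-x)}\Big(\frac xb\Big)^{nz}\Big(\frac{1-x}{1-b}\Big)^{n(1-z)}\nu(dx),$$

which is holomorphic for $1/n<\operatorname{Re}z<1-1/n$. For $0<k<n$, one has $\int_0^1B_k'\,d\lambda=0$, and (7) becomes

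$$p_kc_k=\sqrt n\,B_k(b)\,G_n(k/n).\tag{20}$$

Recall that $\frac1{n+1}\le B_k(b)\,e^{nKL(k/n,b)}\le1$. Also, by (4), $np_k$ is bounded away from $0$ and $\infty$ as long as $k/n$ stays in a compact subset of $(a,b)$. So we have to prove that $\frac1n\log|G_n(\overline X_n)|\to0$ in probability on $\{v_0<V<b\}$.

Let $t=\operatorname{Re}z\in[v_0,(1+b)/2]$ and $|\operatorname{Im}z|\le1$. The product of the two powers in $G_n$ has modulus $\exp\{n(KL(t,b)-KL(t,x))\}$. For $x\notin(a,b)$, the difference $KL(t,b)-KL(t,x)$ is at most $0$ if $t\le b$, and at most $(t-b)^2/\{b(1-b)\}$ otherwise. A fixed number of the $n$ factors absorbs $1/\{x(1-x)\}$. Hence, for some $A\ge1$ and all large $n$,

$$|G_n(z)|\le A\exp\{An(t-b)_+^2\}.\tag{21}$$

This is the required upper bound.

Suppose the lower bound fails. Then, for some $c,\gamma>0$ and along a subsequence, $|G_n(k/n)|\le e^{-cn}$ at no fewer than $\gamma n$ points $k/n$ of a fixed compact subinterval of $(v_0,b)$. After subdividing it, decreasing $\gamma$ and passing to a further subsequence, we may take this interval to be $[t_1-\ell,t_1+\ell]$, where $\ell\le c/12$ and $[t_1-8\ell,t_1+8\ell]\subset(v_0,b)$. Lemma 1, with $d=1/n$ and $R=2$, gives $c'>0$ such that, for large $n$ in the subsequence,

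$$|G_n(z)|\le e^{-cn/2}+2A\,2^{-\gamma n}\le e^{-c'n}\qquad\text{for }|z-t_1|\le2\ell.$$

Take $0<r<\min\{\ell,(1-b)/4\}$, and consider the closed disc with diameter $[t_1,b+2r]$. On this disc, the function

$$U_n=\frac1n\log(|G_n|/A)-4Ar^2$$

is subharmonic, and it is nonpositive by (21). Moreover, $U_n\le-c'$ on a boundary arc of length at least $4\ell$. The radius is at most $1/2$, and each real $t$ with $|t-b|\le r$ is at distance at least $r$ from the boundary. So the Poisson kernel at $t$, with respect to arc length, is at least $r/4$. It follows that $U_n(t)\le-c'\ell r$, that is,

$$|G_n(t)|\le A\exp\{n(4Ar^2-c'\ell r)\}\qquad\text{for }|t-b|\le r.$$

Fix $r$ so small that the exponent is negative. By (20) and (8), the oscillation of $u_k$ over $|k/n-b|<r$ tends to $0$ along the subsequence. Then ($*$) gives $b\notin K$, a contradiction. □

## 4. Miscellaneous results

**4.1. Rates in probability.** The starting point of [2] is the behavior of $a_nD_n$ for constants $a_n>0$. We can now say for which constants this sequence can be tight.

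**Corollary 7.** *For positive constants $a_n$, the following are equivalent:*

(i) $\limsup_n\frac1n\log a_n\le0$;

(ii) *$a_nD_n\overset P\to0$ for some singular continuous prior;*

(iii) *$(a_nD_n)$ is tight for some prior on $(0,1)$.*

*Proof.* Under (i), let

$$L_n=\sup_m\,\big(\sqrt m+\log^+a_m\big)\min(1,n/m).$$

Then $L_n\uparrow\infty$, $L_n/n\downarrow0$ and $a_n\le e^{L_n}$. Choose $(n_j)$ satisfying (17), and let $w_j=1/j$. The prior of Lemma 5 has $P(a_n|D_n|>n^{-1/2})\to0$, so (ii) holds. Clearly, (ii) implies (iii).

Finally, suppose (iii) holds and $a_n\ge e^{cn}$ infinitely often, for some $c>0$. By Theorem 6, $\rho(V)\ge c$ a.s. Thus $\pi(K)=0$, and $\pi$ has a positive density on some component $(a,b)$ of $(0,1)\setminus K$. But $\rho(v)\to0$ as $v\uparrow b$, which is a contradiction. □

In particular, there are singular continuous priors for which the martingale $nD_n$ tends to $0$ in probability faster than $\exp(-n/\log n)$. By (6), it does not converge a.s.

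**4.2. Some explicit scales.** Let $\epsilon_n$ be positive and nonincreasing, with $\epsilon_n=O(\epsilon_{n^2})$. For the usual accuracies, Theorems 2 and 4 read as follows.

| Accuracy $\eta_n$ | (1) forces $\pi\ll\lambda$ if and only if |
|---|---|
| $(\log n)^{-\gamma}$, $\gamma>1/2$ | $\sum_n\epsilon_n/(n\log\log\log n)<\infty$ |
| $n^{-\gamma}$, $\gamma>0$ | $\sum_n\epsilon_n/(n\log\log n)<\infty$ |
| $\exp(-n^\gamma)$, $0<\gamma<1$ | $\sum_n\epsilon_n/(n\log n)<\infty$ |

Theorem 2 can also be read as a lower bound. Every prior on $(0,1)$ with a non null singular part satisfies

$$\sum_n\frac{P(|D_n|>n^{-\gamma})}{n\log\log n}=\infty\qquad\text{for all }\gamma>1/2.$$
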